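# One penalty level for all allowed sets in square root regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sharp oracle inequalities of Stucky and van de Geer for weakly decomposable norms need no knowledge of the noise variance, but their penalty level depends on the unknown allowed set of the oracle. We ask whether the level that suppresses pure noise is already enough. For Gaussian errors and sign invariant residual norms, we prove a sharp oracle inequality at any fixed multiple, greater than one, of this null level. It contains the effective sparsity of the oracle's own set and one further term that does not depend on the design. That term is absorbed for submodular, hierarchical, sorted $\ell_1$ and sparse group norms. We obtain rates without a logarithm for tree sparsity, and the rate $s\log(ep/s)/n$ for the square root SLOPE under compatibility on a single set. For a general structured sparsity norm, every fixed penalty level can lose a factor $\log p$. The main tool is a Gaussian distance inequality that holds for every covariance matrix.

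*Square Root Regularization, Weak Decomposability, Sharp Oracle Inequality, Submodular Function, Anderson's Inequality.*

## 1 Introduction and Model

A sparsity inducing penalty should find the relevant variables without being told where they are. The same should be true of its penalty level. We study this in the linear model
$$Y=X\beta^0+\epsilon,\qquad \epsilon\sim\mathcal N(0,\sigma^2I_n),$$
where $X\neq0$ is a fixed $n\times p$ matrix and $\sigma$ is **unknown**. Write $\langle u,v\rangle_n=u^Tv/n$ and $\|u\|_n^2=\langle u,u\rangle_n$. Following the square root LASSO of Belloni et al. [7], Stucky and van de Geer [19] considered, for a norm $\Omega$ with dual norm $\Omega^*$, the estimator
$$\hat\beta\in\arg\min_{\beta\in\mathbb R^p}\big\{\|Y-X\beta\|_n+\lambda\Omega(\beta)\big\}.$$

Their analysis uses two notions from van de Geer [22]. Let $\beta_S$ be $\beta$ with the entries outside $S$ set to zero. The set $S$ is *allowed*, with *residual norm* $\Omega^{S^c}$ on $\mathbb R^{S^c}$, if
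$$\Omega(\beta)\ge\Omega(\beta_S)+\Omega^{S^c}(\beta_{S^c})\quad\text{for all }\beta. \tag{1.1}$$
The *effective sparsity* is $\Gamma_\Omega^2(L,S)$, where $\Gamma_\Omega(L,S)$ is the smallest constant such that
$$\Omega(h_S)\le\Gamma_\Omega(L,S)\|Xh\|_n\quad\text{whenever}\quad\Omega^{S^c}(h_{S^c})\le L\,\Omega(h_S). \tag{1.2}$$

Two noise levels appear in [19]:
$$\lambda^0=\frac{\Omega^*(X^T\epsilon)}{n\|\epsilon\|_n},\qquad \lambda^{S^c}=\frac{\Omega^{S^c*}(X_{S^c}^T\epsilon)}{n\|\epsilon\|_n}.$$
We call $\lambda^0$ the null level, because for $\beta^0=0$ the zero vector is a solution exactly when $\lambda\ge\lambda^0$. The oracle inequality of [19] bounds the prediction error by an approximation error plus a multiple of $\|\epsilon\|_n^2\lambda^2\Gamma^2_\Omega(L,S)$. It requires, however, that $\lambda>3(1+f)\lambda^{S^c}$, where $f=\lambda\Omega(\beta^0)/\|\epsilon\|_n$ and $S$ is the set used by the oracle.

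For decomposable norms $\lambda^{S^c}\le\lambda^0$. For weakly decomposable norms the ratio $\lambda^{S^c}/\lambda^0$ can be arbitrarily large. For the structured sparsity norms of Micchelli et al. [16], the advice in [19] is therefore to bound the unknown level using Maurer and Pontil [15], or to return to the level of the square root LASSO. The condition $\lambda>\lambda^{S^c}$ has its counterpart for known variance in [22]. Bach [2] and Obozinski and Bach [17] meet it for submodular norms by multiplying the null level by a worst case ratio between $\Omega$ and $\Omega^{S^c}$.

**Does the estimator really need $\lambda^{S^c}$, or does $\lambda^0$ serve all allowed sets?**

The closest results concern the LASSO and the SLOPE. Sun and Zhang [20], Bellec et al. [5] and Derumigny [8] let some scores exceed the penalty, and pay for the excess with the $\ell_2$-norm of the estimation error. The sparsity equation of Lecué and Mendelson [13] does this for general norms and random designs. These arguments need lower bounds on $\|Xh\|_n/\|h\|_2$ also for vectors $h$ supported outside $S$. The effective sparsity gives no such bound.

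We show that none is needed. The excess can be removed by a small change of the noise vector itself, and the size of this change is bounded uniformly over all designs (Proposition 1). This gives an oracle inequality at the null level (Theorem 1). After the examples we construct a norm for which the dependence on $S$ cannot be avoided.

We use the following notation. The residuals are $\hat\epsilon=Y-X\hat\beta$. The vectors $z\in\mathbb R^n$ and $g\in\mathbb R^p$ are standard Gaussian, and $\operatorname{dist}$ is the Euclidean distance. A norm or a set is *sign invariant* if it is unchanged by changing the signs of coordinates. A sign invariant convex set that contains $u$ also contains every $v$ with $|v_j|\le|u_j|$ for all $j$.

## 2 Karush-Kuhn-Tucker Conditions

If $\hat\epsilon\ne0$, the optimality conditions state that $X^T\hat\epsilon/(n\lambda\|\hat\epsilon\|_n)$ is a subgradient of $\Omega$ at $\hat\beta$. As in [19], this gives for every $\beta$
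$$\langle\hat\epsilon,X(\hat\beta-\beta)\rangle_n\ge\lambda\|\hat\epsilon\|_n\big(\Omega(\hat\beta)-\Omega(\beta)\big). \tag{2.1}$$

The next lemma is deterministic. It says that the penalty only has to dominate the scores of some vector close to $\epsilon$. As in [7] and [8], a bound on the effective sparsity takes the place of a bound on $f$.

**Lemma 1.** *Let $0<\kappa\le1/3$, let $S$ be allowed and let $\beta=\beta_S$. Put $\sigma_n=\|\epsilon\|_n>0$, $b=\|X(\beta-\beta^0)\|_n$ and $\Gamma=\Gamma_\Omega(6/\kappa,S)$. Suppose that $\epsilon'\in\mathbb R^n$ satisfies*
$$X_S^T\epsilon'=0,\qquad\Omega^{S^c*}(X_{S^c}^T\epsilon')/n\le(1-\kappa)\lambda\sigma_n,$$
*and put $d=\|\epsilon-\epsilon'\|_n$. If $\delta:=\max(b/\sigma_n,\,d/\sigma_n,\,\lambda\Gamma)\le\kappa^2/20$, then*
$$\|X(\hat\beta-\beta^0)\|_n^2+\frac{\kappa\lambda\sigma_n}2\Big[\Omega(\hat\beta_S-\beta)+\Omega^{S^c}(\hat\beta_{S^c})\Big]\le b^2+\Big(d+\tfrac32\lambda\sigma_n\Gamma\Big)^2.$$

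*Proof.* Write $h=\hat\beta-\beta$, $A=\Omega(h_S)$, $B=\Omega^{S^c}(h_{S^c})$, $H=\|Xh\|_n$ and $\hat\sigma=\|\hat\epsilon\|_n$. We have three inequalities:
$$\Omega(\hat\beta)-\Omega(\beta)\ge B-A,\qquad\langle\epsilon,Xh\rangle_n\le(1-\kappa)\lambda\sigma_nB+dH,\qquad A\le\Gamma H+\frac\kappa6B. \tag{2.2}$$
The first follows from (1.1) and the triangle inequality, and the second from the conditions on $\epsilon'$. The third follows from (1.2) if $B\le6A/\kappa$, and is trivial otherwise.

We first control $\hat\sigma$. Comparing the criterion at $\hat\beta$ and at $\beta$ gives
$$\hat\sigma\le\sigma_n+b+\lambda(A-B)\le(1+\delta)\sigma_n+\delta H-(1-\kappa/6)\lambda B.$$
Since $Xh=(Y-X\beta)-\hat\epsilon$, we get $H\le2(1+\delta)\sigma_n+\delta H$, and so $H\le3\sigma_n$. Therefore
$$\hat\sigma\le(1+4\delta)\sigma_n-(1-\kappa/6)\lambda B. \tag{2.3}$$
In the other direction, $\hat\epsilon=\epsilon-X(\beta-\beta^0)-Xh$ and (2.2) give
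$$\hat\sigma\ge\langle\epsilon,\hat\epsilon\rangle_n/\sigma_n\ge(1-4\delta)\sigma_n-(1-\kappa)\lambda B. \tag{2.4}$$
Together these imply $\lambda B\le10\delta\sigma_n/\kappa$. Returning to (2.3) and (2.4),
$$(1-\kappa/2)\sigma_n\le(1-10\delta/\kappa)\sigma_n\le\hat\sigma\le\tfrac54\sigma_n.$$

In particular (2.1) applies. Let $e=\|X(\hat\beta-\beta^0)\|_n$. As $X(\hat\beta-\beta^0)=\epsilon-\hat\epsilon$,
$$\begin{aligned}e^2-b^2+H^2=2\langle\epsilon-\hat\epsilon,Xh\rangle_n&\le2dH+2(1-\kappa)\lambda\sigma_nB+2\lambda\hat\sigma(A-B)\\&\le2dH+\lambda\sigma_n\big(\tfrac52A-\kappa B\big).\end{aligned}$$
Add $\kappa\lambda\sigma_n(A+B)/2$ to both sides. The right hand side is then at most
$$2dH+3\lambda\sigma_n\big(A-\tfrac\kappa6B\big)\le2H\big(d+\tfrac32\lambda\sigma_n\Gamma\big)\le H^2+\big(d+\tfrac32\lambda\sigma_n\Gamma\big)^2.\qquad\square$$

## 3 Sharp Oracle Inequalities at the null level

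We work with two non-random versions of the null level:
$$\lambda_X=\operatorname{median}\ \frac{\Omega^*(X^Tz)}n,\qquad\lambda_I=\operatorname{median}\ \frac{\Omega^*(g)}{\sqrt n}.$$
The first is the median of $\lambda^0\|\epsilon\|_n/\sigma$, and the second is its value for an orthogonal design. Both can be simulated without knowing $\sigma$, $\beta^0$ or $S$.

**Assumption I (sign invariance):** The set $S$ is allowed, and the residual norm $\Omega^{S^c}$ is sign invariant.

This holds in all the examples of [19]. The next quantity measures how far (1.1) is from being reversible.

**Definition 1.** The *defect* $\rho(S)$ is the smallest $\rho\ge0$ such that
$$\Omega(h)\le\Omega^{S^c}(h_{S^c})+\rho\|h\|_2\quad\text{for all }h\in\mathbb R^p.$$

Inequalities of this kind underlie [5] and [13]. Let $K_S=\{u:u_S=0,\ \Omega^{S^c*}(u_{S^c})\le1\}$. Comparing support functions shows that
$$\rho(S)=\max\{\operatorname{dist}(u,K_S):\Omega^*(u)\le1\}. \tag{3.1}$$

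So the scores $X^T\epsilon$ are close to a multiple of $K_S$ in $\mathbb R^p$. Lemma 1 asks instead for closeness of $\epsilon$ in $\mathbb R^n$. To pass from one to the other without inverting $X$, we use four standard facts.

* **(G1)** If $w$ is a centred Gaussian vector, $\xi$ is independent of $w$, and $G$ is closed, convex and symmetric, then $\mathrm P(w+\xi\in G)\le\mathrm P(w\in G)$ (Anderson [1]).
* **(G2)** For a symmetric Borel set $G$ and a fixed $v$, $\mathrm P(g+v\in G)\ge e^{-\|v\|_2^2/2}\,\mathrm P(g\in G)$. This follows from the Gaussian shift formula and $\cosh\ge1$.
* **(G3)** For a closed set $G$, $\mathrm E\operatorname{dist}^2(z,G)\le2\log(1/\mathrm P(z\in G))$. This is the transport inequality of Talagrand [21], applied to the law of $z$ given $z\in G$.
* **(G4)** A 1-Lipschitz function of $z$ exceeds its median by more than $x\ge0$ with probability at most $\mathrm P(z_1>x)$. It exceeds its mean by more than $x$ with probability at most $e^{-x^2/2}$ (Ledoux [14]).

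Let $Q=[-1,1]^p$. The next lemma is a converse to (G3).

**Lemma 2.** *If $K\subset\mathbb R^p$ is nonempty, compact, convex and sign invariant, then*
$$\mathrm P(g\in K+2Q)\ge\exp\big(-\tfrac12\mathrm E\operatorname{dist}^2(g,K)\big).$$

*Proof.* Let $\theta_1,\dots,\theta_p$ be independent Bernoulli variables with mean $1/3$, independent of $g$. The function $x\mapsto\mathrm P(|g_1|>x)$ is log-concave on $[0,\infty)$ and equals one at zero. Hence for $x\ge0$
$$\mathrm P(|g_1|>1+x)\le\mathrm P(|g_1|>1)\,\mathrm P(|g_1|>x)\le\tfrac13\mathrm P(|g_1|>x).$$
So $|g_j|$ is stochastically smaller than $1+\theta_j|g_j|$. The coordinates are independent and $K+2Q$ is convex and sign invariant. It follows that
$$\mathrm P(g\in K+2Q)\ge\mathrm P\big((1+\theta_j|g_j|)_j\in K+2Q\big)\ge\mathrm P\big((\theta_jg_j)_j\in K+Q\big).$$

Let $k$ be the point of $K$ nearest to $g$, and let $U=\{j:|g_j-k_j|>1\}$. Then $|U|\le\operatorname{dist}^2(g,K)$. If $\theta$ vanishes on $U$, then $(\theta_jg_j)_j=(\theta_jk_j)_j+(\theta_j(g_j-k_j))_j$ lies in $K+Q$. By Jensen's inequality this event has probability
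$$\mathrm E(2/3)^{|U|}\ge(2/3)^{\mathrm E|U|}\ge e^{-\mathrm E|U|/2}.\qquad\square$$

**Proposition 1.** *Let $K$ be as in Lemma 2 and let $W$ be any $p\times n$ matrix. Suppose that*
$$\mathrm P(\operatorname{dist}(Wz,K)\le r)\ge\tfrac12\quad\text{and}\quad\mathrm P(\operatorname{dist}(g,K)\le r)\ge\tfrac12.$$
*Then for $0<\kappa\le1/3$*
$$\mathrm E\operatorname{dist}^2\big(z,\{y\in\mathbb R^n:Wy\in(1+\kappa)K\}\big)\le\frac{36\,(r+1)^2}{\kappa^2}.$$

No singular value of $W$ appears. When $K$ is a cube and the rows of $W$ have unit length, a bound of this type follows from the inequality of Šidák [18] and (G3).

*Proof.* Put $R^2=\mathrm E\operatorname{dist}^2(g,K)$. By (G4), $R\le r+1$.

*Step 1: removing the coordinates in which $K$ is thin.* Let $\mu\in\mathbb R^p$ have all entries equal to $\mathrm E|g_1|=\sqrt{2/\pi}$. Sign invariance and Jensen's inequality give $\operatorname{dist}(\mu,K)\le R$. Let $k$ be the point of $K$ nearest to $\mu$, and let $T=\{j:k_j<1/2\}$. Then
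$$|T|\le\frac{R^2}{(\sqrt{2/\pi}-1/2)^2}\le12R^2,\qquad\{u\in Q:u_T=0\}\subset2K. \tag{3.2}$$
Let $\Pi$ be the orthogonal projection onto $\{y:(Wy)_T=0\}$, and put $w=W\Pi z$. The vector $Wz-w$ is independent of $w$. So (G1), applied to $\{u:\operatorname{dist}(u,K)\le r\}$, gives $\mathrm P(\operatorname{dist}(w,K)\le r)\ge1/2$.

*Step 2: adding white noise.* Take $g$ independent of $z$, and put $\tau=\kappa/5$ and $G=K+2Q$. Let $v$ be $w$ minus its nearest point in $K$. We apply (G1), then (G2) conditionally on $w$, and then Lemma 2:
$$\begin{aligned}\mathrm P(w\in K+\tau G)&\ge\mathrm P(w+\tau g\in K+\tau G)\ \ge\ \mathrm P(g+v/\tau\in G)\\&\ge\mathrm E\,e^{-\|v\|_2^2/(2\tau^2)}\;\mathrm P(g\in G)\ \ge\ \tfrac12\exp\Big(-\frac{r^2}{2\tau^2}-\frac{R^2}2\Big).\end{aligned}$$
Suppose that $w\in K+\tau G=(1+\tau)K+2\tau Q$. Since $w_T=0$, we may set both summands to zero on $T$. By (3.2), $w\in(1+5\tau)K=(1+\kappa)K$.

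*Step 3: from probability to distance.* Let $\mathcal G=\{y:W\Pi y\in(1+\kappa)K\}$. By Step 2 and (G3),
$$\mathrm E\operatorname{dist}^2(z,\mathcal G)\le2\log2+25r^2/\kappa^2+R^2.$$
For $y\in\mathcal G$ the point $\Pi y$ lies in the set of the proposition, and
$$\|z-\Pi y\|_2^2\le\|z-\Pi z\|_2^2+\|z-y\|_2^2.$$
Moreover $\mathrm E\|z-\Pi z\|_2^2\le|T|$. The expectation in the proposition is therefore at most
$$13R^2+2\log2+25r^2/\kappa^2\le(13+25/\kappa^2)(r+1)^2\le36(r+1)^2/\kappa^2.\qquad\square$$

We can now state the main theorem.

**Theorem 1.** *Let $0<\kappa<1/3$ and*
$$\lambda\ge\frac{\lambda_X}{1-3\kappa}.$$
*Let $S$ satisfy Assumption I, let $\beta=\beta_S$ and let $0<\alpha<1$. Put $\Gamma=\Gamma_\Omega(6/\kappa,S)$ and*
$$\Delta=\frac6\kappa\Big(\lambda_I\,\rho(S)+\frac1{\sqrt n}\Big)+\sqrt{\frac{2\log(1/\alpha)}n}.$$
*Suppose that*
$$\max\big(\|X(\beta-\beta^0)\|_n/\sigma,\ \lambda\Gamma,\ \Delta\big)\le\kappa^2/30. \tag{3.3}$$
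*Then with probability at least $1-\alpha-2e^{-n\kappa^2/2}$, every solution $\hat\beta$ satisfies*
$$\begin{aligned}\|X(\hat\beta-\beta^0)\|_n^2&+\frac{\kappa\lambda\sigma}3\Big[\Omega(\hat\beta_S-\beta)+\Omega^{S^c}(\hat\beta_{S^c})\Big]\\&\le\|X(\beta-\beta^0)\|_n^2+\sigma^2(2\lambda\Gamma+\Delta)^2.\end{aligned} \tag{3.4}$$

*Proof.* Write $\epsilon=\sigma z$ and $m=\sqrt n\,\lambda_I$. Choose
$$W=\frac m{n\lambda_X}X^T,\qquad K=mK_S,\qquad r=m\rho(S).$$
Each of the events $\Omega^*(Wz)\le m$ and $\Omega^*(g)\le m$ has probability at least $1/2$. By (3.1), Proposition 1 applies. By (G4), with probability at least $1-\alpha$ there is a vector $y$ such that
$$\|z-y\|_n\le\Delta,\qquad X_S^Ty=0,\qquad\Omega^{S^c*}(X_{S^c}^Ty)/n\le(1+\kappa)\lambda_X.$$

By Lemma 1 of Laurent and Massart [12], each of the events $\|z\|_n^2\le1-2x$ and $\|z\|_n^2\ge1+2x+2x^2$ has probability at most $e^{-nx^2}$. Taking $x=\kappa/\sqrt2$, we get $|\sigma_n/\sigma-1|\le\kappa$ with probability at least $1-2e^{-n\kappa^2/2}$.

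On the intersection of the two good events, put $\epsilon'=\sigma y$. Since $(1+\kappa)(1-3\kappa)\le(1-\kappa)^2$,
$$\Omega^{S^c*}(X_{S^c}^T\epsilon')/n\le(1-\kappa)^2\lambda\sigma\le(1-\kappa)\lambda\sigma_n.$$
We also have $d\le\sigma\Delta$ and $2\sigma/3\le\sigma_n\le4\sigma/3$. So (3.3) gives $\delta\le\kappa^2/20$, and Lemma 1 gives (3.4). $\square$

The right hand side of (3.4) is not random, and $\lambda$ does not depend on $(\beta,S)$. We may therefore use the best pair $(\beta_\star,S_\star)$ satisfying (3.3), without a union bound.

To simplify the bound, let $\Psi(S)=\max\{\Omega(h_S):\|h\|_2\le1\}$. This is the value of $\Gamma_\Omega(L,S)$ for an orthogonal design.

**Corollary 1.** *There are absolute constants $c,C>0$ with the following property. Let $\Omega$ be sign invariant, let $\|X_j\|_n=1$ for all columns, and take*
$$\boxed{\lambda\ge2\max(\lambda_X,\lambda_I)}.$$
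*Let $S$ satisfy Assumption I and $\rho(S)\le2\Psi(S)$, and let $\beta=\beta_S$. Put*
$$\mathcal E=\lambda^2\Gamma^2_\Omega(36,S)+\frac{\log(e/\alpha)}n.$$
*If $\|X(\beta-\beta^0)\|_n^2/\sigma^2+\mathcal E\le c$, then with probability at least $1-\alpha-2e^{-n/72}$*
$$\|X(\hat\beta-\beta^0)\|_n^2+\frac{\lambda\sigma}{18}\Big[\Omega(\hat\beta_S-\beta)+\Omega^{S^c}(\hat\beta_{S^c})\Big]\le\|X(\beta-\beta^0)\|_n^2+C\sigma^2\mathcal E. \tag{3.5}$$

*Proof.* Let $h=h_S$ attain $\Psi(S)$. If its entries are given independent random signs, then $\|Xh\|_n^2$ has mean $\|h\|_2^2\le1$. Some choice of signs thus has $\|Xh\|_n\le1$, and (1.2) gives $\Psi(S)\le\Gamma_\Omega(L,S)$. Hence $\lambda_I\rho(S)\le\lambda\Gamma_\Omega(36,S)$. Now apply Theorem 1 with $\kappa=1/6$. $\square$

**On the parts of the oracle bound:**
Given $\lambda$, the design enters the remainder only through the effective sparsity of $S$. The new term $\lambda_I^2\rho^2(S)$ is the same for all designs. When $\rho(S)\le2\Psi(S)$, it is at most of the order of the remainder for an orthogonal design. The size of $\Omega(\beta^0)$ plays no role. Condition (3.3) restricts the result to the range where the bound is a small multiple of $\sigma^2$.

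**On the randomness:**
The earlier arguments need $\lambda>\lambda^{S^c}$ with probability close to one. Here this event may be very unlikely, and we only use that the noise is close to it. The penalty level does not depend on $\alpha$ either. For known variance, Bellec and Tsybakov [6] obtained this last feature from concentration around the median.

## 4 Examples

In this section $\|X_j\|_n=1$ for all $j$. In each example we check that $\rho(S)\le2\Psi(S)$.

### Submodular Norms

Let $F$ be a nondecreasing submodular function on the subsets of $\{1,\dots,p\}$, with $F(\varnothing)=0$ and $F(\{j\})>0$ for all $j$. Obozinski and Bach [17] study the norm with dual
$$\Omega^*(u)=\max_{U\ne\varnothing}\|u_U\|_2/\sqrt{F(U)}.$$
The LASSO and group LASSO norms are special cases.

Call $S$ *closed* if $F(S\cup\{j\})>F(S)$ for all $j\notin S$. For closed $S$, let $\Omega^{S^c}$ be the norm of the same form built from $F^S(U)=F(S\cup U)-F(S)$, $U\subset S^c$. Submodularity gives $F(U\cap S)+F^S(U\setminus S)\le F(U)$. So the dual ball of $\Omega$ contains the product of its projection on $S$ and the dual ball of $\Omega^{S^c}$. This is (1.1), as shown in [17].

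**Lemma 3.** *For every closed set $S$ we have $\rho^2(S)\le F(S)=\Psi^2(S)$.*

*Proof.* We use the tight set argument of Edmonds [9]. Let $\Omega^*(u)\le1$, and write $x_j=u_j^2$ and $x(U)=\sum_{j\in U}x_j$. Among the vectors $x'$ on $S^c$ with $0\le x'_j\le x_j$ and $x'(U)\le F^S(U)$ for all $U$, choose one with the largest sum.

By submodularity, the sets with $x'(U)=F^S(U)$ are closed under unions. Let $V$ be the largest one. For $j\in S^c\setminus V$ we have $x_j'=x_j$, since otherwise $x_j'$ could be increased.

Put $v_S=0$ and $v_j=\operatorname{sign}(u_j)\sqrt{x_j'}$ for $j\notin S$. Then $v\in K_S$ and $(u_j-v_j)^2\le x_j-x_j'$ on $S^c$. Hence
$$\|u-v\|_2^2\le x(S)+x(V)-F^S(V)=x(S\cup V)-F(S\cup V)+F(S)\le F(S).$$
By (3.1), $\rho^2(S)\le F(S)$.

Finally, $\Psi^2(S)=\max\{\|u_S\|_2^2:\Omega^*(u)\le1\}\le F(S)$. Equality is attained when the $u_j^2$ are the increments of $F$ along an enumeration of $S$. $\square$

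**Corollary 2.** *Suppose that $F(U)\ge|U|$ for all $U$, and that for some $\gamma\ge2$*
$$\sum_{U\text{ closed},\ U\neq\varnothing}e^{-\gamma F(U)}\le\tfrac14.$$
*Suppose that for some $\phi\ge1$ and all closed $U$, the largest eigenvalue of $X_U^TX_U/n$ is at most $\phi\max(1,F(U)/n)$. Then Corollary 1 applies to every closed set with*
$$\boxed{\lambda=2\big(1+\sqrt{2\phi\gamma}\big)/\sqrt n}.$$

*Proof.* Every set lies in a closed set with the same value of $F$, so only closed sets matter in $\Omega^*$. Let $w=X^Tz/\sqrt n$. If $F(U)\le n$, then (G4) gives
$$\mathrm P\Big(\|w_U\|_2>\big(1+\sqrt{2\phi\gamma}\big)\sqrt{F(U)}\Big)\le e^{-\gamma F(U)}.$$
If $F(U)>n$, then $\|w_U\|_2^2\le4\phi F(U)$ on the event $\|z\|_n^2\le4$, which has probability at least $3/4$. Hence $\sqrt n\,\lambda_X\le1+\sqrt{2\phi\gamma}$. The first estimate, applied to $g$ and all closed sets, gives $\sqrt n\,\lambda_I\le1+\sqrt{2\gamma}$. $\square$

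### Structured Sparsity on Hierarchies

For a convex cone $\mathcal A\subset[0,\infty)^p$, the structured sparsity norm of [16] has the dual
$$\Omega^*(u)^2=\max\Big\{\sum_ja_ju_j^2:\ a\in\mathcal A,\ \|a\|_1=1\Big\}. \tag{4.1}$$
Let the variables be the nodes of a directed acyclic graph, and let $\mathcal A$ require $a_i\ge a_j$ whenever $i$ is an ancestor of $j$. A chain gives the wedge norm.

Every $a\in\mathcal A$ is a nonnegative combination of the indicators of its upper level sets, and these sets contain all their ancestors. So (4.1) is the submodular norm in which $F(U)$ counts the nodes of $U$ together with their ancestors. Corollary 1 therefore covers every hierarchy.

Consider a rooted tree with at most $D$ children per node. The closed sets are the rooted subtrees, and at most $(eD)^k$ of them have $k$ nodes. Corollary 2 holds with $\gamma=\log(5eD)$. Apart from the confidence term, the remainder in (3.5) is of order
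$$\sigma^2\,\phi\log(eD)\,\frac{\Gamma^2_\Omega(36,S)}n.$$
If $\phi$, $D$ and $\Gamma^2_\Omega(36,S)/|S|$ are bounded, this is $\sigma^2|S|/n$, the rate of least squares with $S$ known. Gains of this kind for trees are known for combinatorial and greedy methods, see Baraniuk et al. [3] and Huang et al. [10].

The condition $\lambda>\lambda^{S^c}$ cannot give this rate. Take a complete binary tree and an orthogonal design, and let $S$ consist of some top levels, with $s<p$ nodes. It has $s+1$ children $j$ outside $S$. For each of them, every residual norm satisfies
$$\Omega^{S^c}(e_j)\le\Omega(1_S+e_j)-\Omega(1_S)=1,$$
where $1_S$ is the indicator of $S$ and $e_j$ is a coordinate vector. So $n(\lambda^{S^c})^2$ is at least of order $\log s$. The bound of [19] is then at least of order $\sigma^2s\log(s)/n$ when $\lambda$ is tuned to $S$, and $\sigma^2s\log(p)/n$ when $\lambda$ must serve all such sets.

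### Square Root SLOPE

Let $J(\beta)=\sum_j\omega_j|\beta|_{(j)}$, where $\omega_1\ge\dots\ge\omega_p>0$ and $|\beta|_{(1)}\ge\dots\ge|\beta|_{(p)}$. By [19], every set $S$ is allowed. If $|S|=s$, the residual norm $J^{S^c}$ is the sorted norm with weights $\omega_{s+1},\dots,\omega_p$. Here $\Psi^2(S)=\sum_{j\le s}\omega_j^2$.

**Lemma 4.** *For all weights and all $S$ we have $\rho(S)\le\sqrt2\,\Psi(S)$.*

*Proof.* We have
$$\sum_{l=1}^{p-s}(\omega_l-\omega_{l+s})^2\le\sum_{l=1}^{p-s}(\omega_l^2-\omega_{l+s}^2)\le\Psi^2(S).$$
By the Cauchy-Schwarz inequality, $J(h_{S^c})-J^{S^c}(h_{S^c})\le\Psi(S)\|h_{S^c}\|_2$. Now add $J(h_S)\le\Psi(S)\|h_S\|_2$ and use $J(h)\le J(h_S)+J(h_{S^c})$. $\square$

**Corollary 3.** *For $\omega_j=\sqrt{\log(2p/j)}$, Corollary 1 applies to every set $S$ with*
$$\boxed{\lambda=5/\sqrt n}.$$

*Proof.* We argue as in [5]. Let $w$ be $X^Tz/\sqrt n$ or $g$. Since $\mathrm Ee^{3w_j^2/8}=2$, we have $\sum_je^{3w_j^2/8}\le4p$ with probability at least $1/2$. On this event
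$$|w|_{(j)}^2\le\tfrac83\log(4p/j)\le\tfrac{16}3\omega_j^2\quad\text{for all }j,$$
and so $J^*(w)\le4/\sqrt3<5/2$. $\square$

For these weights $\Psi^2(S)\le s\log(2ep/s)$. The rate is therefore $\sigma^2s\log(ep/s)/n$ as soon as $\Gamma_J(36,S)/\Psi(S)$ is bounded for the one set $S$.

This rate was proved in [5] for the SLOPE and in [8] for the square root SLOPE. Both assume a lower bound on the weighted restricted eigenvalue
$$\vartheta(s,c_0)=\min\big\{\|Xh\|_n/\|h\|_2:\ h\neq0,\ J(h)\le(1+c_0)\Psi(S)\|h\|_2\big\}.$$
By Lemma 4, every $h$ in the cone of (1.2) satisfies $J(h)\le(L+\sqrt2)\Psi(S)\|h\|_2$. Hence $\Gamma_J(L,S)\le\Psi(S)/\vartheta(s,L+1)$. Up to the numerical value of $c_0$, their condition implies ours.

The converse is false. If any two columns coincide, then $\vartheta(s,c_0)=0$ for all $s\ge1$ and $c_0\ge1$. In contrast, $\Gamma_J(L,S)=\Psi(S)$ whenever the columns in $S$ are orthogonal to each other and to the rest, however the remaining columns are correlated.

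### Sparse Group Square Root LASSO

Let $\Omega(\beta)=\|\beta\|_1+\eta\sum_G\sqrt{|G|}\,\|\beta_G\|_2$, where the groups $G$ form a partition. Every $S$ is allowed, with residual norm $\|\beta_{S^c}\|_1+\eta\sum_{G\cap S=\varnothing}\sqrt{|G|}\,\|\beta_G\|_2$. The Cauchy-Schwarz inequality gives
$$\rho(S)\le\sqrt{|S|}+\eta\Big(\sum_{G\cap S\ne\varnothing}|G|\Big)^{1/2}.$$
Each summand is the maximum of one part of $\Omega$ over unit vectors supported on $S$. Thus $\rho(S)\le2\Psi(S)$, and Corollary 1 applies.

## 5 Counterexample: Comparison between two allowed sets

We now show that the defect cannot be dropped from Theorem 1, and that for general cones no single penalty level is right.

Let $X^TX/n=I$ and $\lambda=t/\sqrt n$. Keep $p$, $t$ and $\beta^0$ fixed and let $n\to\infty$. Then
$$n\|X(\hat\beta-\beta^0)\|_n^2/\sigma^2\ \longrightarrow\ \operatorname{dist}^2\big(g,\,t\,\partial\Omega(\beta^0)\big)\quad\text{in distribution.} \tag{5.1}$$
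The argument is that of Knight and Fu [11]. The quantity $\hat\sigma=\|\hat\epsilon\|_n$ lies between the norm of the least squares residuals and $\|\epsilon\|_n+\lambda\Omega(\beta^0)$, so $\hat\sigma\to\sigma$ in probability. Put $g=X^T\epsilon/(\sigma\sqrt n)$. By the optimality conditions, $\sqrt n(\hat\beta-\beta^0)/\sigma$ minimizes the strongly convex function
$$u\mapsto\tfrac12\|u-g\|_2^2+t\,\frac{\hat\sigma}\sigma\cdot\frac{\Omega(\beta^0+\sigma u/\sqrt n)-\Omega(\beta^0)}{\sigma/\sqrt n}.$$
The second term converges locally uniformly to the support function of $t\,\partial\Omega(\beta^0)$. The minimizer of the limit is $g$ minus its projection on this set, which proves (5.1). Denote the mean of the limit in (5.1) by $\mathcal R_t(\beta^0)$.

Take $N$ variables, called leaves, and two further blocks $S_1,S_2$ of size $m=\lceil\log N\rceil$. Let $\mathcal A$ be the cone generated by $1_{S_1}$, $1_{S_2}$ and the vectors $1_{S_2}+e_j$, with $j$ a leaf. Restricting an element of $\mathcal A$ to either block gives an element of $\mathcal A$, so both blocks are allowed by [22, Lemma 5.1]. By (4.1), the dual unit ball is given by
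$$\|u_{S_1}\|_2^2\le m,\qquad\|u_{S_2}\|_2^2\le m,\qquad\|u_{S_2}\|_2^2+u_j^2\le m+1\ \text{ for all leaves }j.$$
Both blocks have effective sparsity $m$.

**Proposition 2.** *For $N$ large enough and every $t>0$, at least one of $\beta^0=1_{S_1}$ and $\beta^0=1_{S_2}$ satisfies*
$$\mathcal R_t(\beta^0)\ge\frac{\log N}7\,\inf_{t'>0}\mathcal R_{t'}(\beta^0).$$

*Proof.* We use $\mathrm E(|g_1|-x)_+^2\le e^{-x^2/2}$ for $x\ge0$.

Every element of $\partial\Omega(1_{S_1})$ equals one on $S_1$. This set contains all vectors that are one on $S_1$, zero on $S_2$, and at most $\sqrt m$ in absolute value on the leaves. Hence
$$\mathcal R_t(1_{S_1})\ge m(1+t^2),\qquad\mathcal R_2(1_{S_1})\le5m+m+Ne^{-2m}\le7m.$$
This settles the case $t^2\ge\log N$.

The set $\partial\Omega(1_{S_2})$ consists of the vectors that are one on $S_2$, at most one in absolute value on the leaves, and satisfy $\|u_{S_1}\|_2^2\le m$. So $\mathcal R_{\sqrt{2m}}(1_{S_2})\le2m^2+2m+1$. For $t^2<\log N$, however,
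$$\mathcal R_t(1_{S_2})\ge N\,\mathrm P\big(|g_1|>1+\sqrt{\log N}\big)=N^{1/2-o(1)}.\qquad\square$$

In this example $\Omega^*(g)^2\to3$ in probability as $N\to\infty$. So $t=4$ eventually meets the condition on $\lambda$ in Corollary 1. At $\beta^0=1_{S_2}$ the limit in (5.1) is at least the sum of $(|g_j|-4)_+^2$ over the leaves, which is of order $N$. The effective sparsity is only $\lceil\log N\rceil$. Thus Corollary 1 is false without its condition on $\rho(S)$.

The multiple of $\lambda_X$ in Theorem 1 cannot be taken below one. For the $\ell_1$-norm, $\beta^0=0$ and $\lambda=a\lambda_X$ with $0<a<1$, the limit in (5.1) has size $p^{1-a^2+o(1)}$. This is an instance of the noise barrier of Bellec [4].

## 6 Discussion

For submodular, hierarchical, sorted $\ell_1$ and sparse group norms, the square root estimator can be calibrated on pure noise. One level then gives a sharp oracle inequality for each of the allowed sets described in Section 4, in terms of the effective sparsity of that set alone. Weak decomposability by itself does not guarantee this. The additional property that we use is the reverse inequality of Definition 1, which can be checked without looking at the design.

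The constants have not been optimized, and we do not claim that the defect term is attained for every norm. Proposition 1 relies on Gaussian errors and on sign invariance. We do not know whether it holds for all symmetric convex sets. If it did, Theorem 1 would extend to every weakly decomposable norm.
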